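# Total Robust Overfitting in Wide DNNs and the Sample Size That Ends It

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) first improves the robustness of a deep neural network (DNN) on test data and then erodes it. This paper proves that such *robust overfitting* can be total. We derive the infinite-width dynamics of minimax AT, with its constrained inner maximization intact, for fully connected networks of any depth. We then give noise-free, robustly separable distributions in dimension $d$ on which the robust test error first falls to $o(1)$ and later rises permanently to $1-o(1)$. At these late times the robust training error is zero, and the clean test error can be zero as well. The cause is a mechanism we call ***AT spillover***: robustly fitting one rare example places adversarial examples next to almost every unseen point of the opposite class. Under $\ell_\infty$ attacks, the collapse persists up to $\exp(c\log^2 d)$ training samples. We prove that this scale is sharp. For data that are linearly separable apart from boundedly many exceptions, and for large even $p$ or $p=\infty$, the worst-case sample size that ends robust overfitting under $\ell_p$ attacks is $d^{\Theta(\min\{p,\log d\})}$. For $p=2$ it does not depend on $d$.

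## 1 Introduction

Adversarial training fits a network to the worst-case perturbations of its training inputs (Madry et al., 2018). Rice et al. (2020) observed that running it for too long is harmful: the robust training error keeps falling while the robust test error climbs.

Fu & Wang (2024) asked why a DNN loses the robustness it has already acquired, and studied the question with the neural tangent kernel (NTK). They replaced the constrained attack by an unconstrained ascent flow and argued that, under squared loss, long-term AT returns the predictor of standard training. Their analysis does not bound the robust test error. A proof of the phenomenon needs an upper bound on that error at an early time and a larger lower bound at late times, along the same run of AT. This leaves two questions. *How much robustness can minimax AT take back from a deep network? How many samples prevent the loss?*

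We answer both for wide, fully connected DNNs. AT can take back essentially all of the robustness, without label noise, and at sample sizes larger than any polynomial in the dimension. The number of samples that prevents this depends sharply on the norm of the attack.

The main difficulty is that minimax AT has no closed form, so late-time predictions on unseen points must be determined indirectly. We use only two properties of the trained network: it has the correct sign on the ball around one rare example, and its kernel norm is at most quasi-polynomial relative to its margin. Such a function is close to a low-degree polynomial under the distributions we consider. We construct a distribution inside the rare example's ball that low-degree polynomials cannot distinguish from perturbed test points of the opposite class. The rare label therefore spills over to those points. The training points are spared because the network memorizes them one at a time.

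Our contributions are as follows.

1. We prove that minimax AT of a DNN converges, as the width grows, to a convex subgradient flow in the NTK space (Theorem 1).
2. We prove that this flow can reach robust test error $o(1)$ and then stay at $1-o(1)$ forever (Theorem 2).
3. We prove a converse that determines the relevant sample size up to a constant in the exponent (Theorem 3).

## 2 Related Works

**Robust overfitting.** Donhauser et al. (2021a) show that interpolation can hurt robust generalization of linear models even without noise. Li & Li (2023) prove that AT of a two-layer convolutional network on patch data generalizes cleanly but not robustly. They do not show a loss of previously acquired robustness. Other distributions make AT overfit benignly (Chen et al., 2023; Zhang et al., 2026).

For *standard* training, interpolating noisy labels is known to damage robustness (Sanyal et al., 2021; Hao & Zhang, 2024; Peng & Yang, 2026). The closest result of this kind is by Hou (2026), who shows that NTK regression has optimal adversarial risk when stopped early and diverging adversarial risk when it interpolates. Our labels are deterministic, and our network is trained against the same adversary that later defeats it. Our construction follows the observation of Liu et al. (2024) that hard training examples drive robust overfitting. To our knowledge, no earlier result shows the robust test error of AT moving from $o(1)$ to $1-o(1)$ in a deep network.

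**Neural tangent kernel.** The NTK is due to Jacot et al. (2018). Gao et al. (2019) and Zhang et al. (2020) bound the robust training loss near initialization. Li & Telgarsky (2023) bound the robust test loss of early-stopped shallow networks trained with an exact adversary.

Our proofs use several known ideas:

- Rotation-invariant kernels behave like low-degree polynomials in high dimension (Ghorbani et al., 2021; Donhauser et al., 2021b).
- Moment matching is a standard source of lower bounds, including in robust learning (Bubeck et al., 2019).
- Our memorizing function resembles a dense associative memory (Krotov & Hopfield, 2016).
- Our upper bounds adapt comparator and stability arguments for the logistic loss (Ji & Telgarsky, 2019; Schliserman & Koren, 2022).

## 3 Preliminaries

**Notations.** Vector norms and inner products are normalized by the dimension. For $u,v\in\mathbb R^d$, we write $\langle u,v\rangle=\frac1d\sum_ju_jv_j$ and $\|v\|_p=(\frac1d\sum_j|v_j|^p)^{1/p}$. Thus $\|v\|_2\le\|v\|_p\le\|v\|_\infty$ for $p\ge2$. The ordinary Euclidean product and length are $u\cdot v$ and $|v|$. Unless stated otherwise, constants $c,C>0$ depend only on the attack radius $\rho$ and on the parameters $L,\phi,\sigma_W,\sigma_b$ below.

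**Adversarial training.** Fix $\rho\in(0,1/20]$, $d\ge2$ and $p\in\{2,4,6,\dots\}\cup\{\infty\}$. The training points $(x_i,y_i)_{i=1}^M$ are drawn independently from a distribution on $[-1,1]^d\times\{\pm1\}$. Let $\mathcal B(x)=\{x':\|x'-x\|_p\le\rho\}$. All these balls lie in $\mathcal X=\{x:\|x\|_2\le2\}$. For a continuous $f:\mathcal X\to\mathbb R$, define
$$m_f(x,y)=\min_{x'\in\mathcal B(x)}yf(x'),\qquad R_\gamma(f)=\mathbb P\big(m_f(x,y)\le\gamma\big).$$
We call $m_f$ the robust margin and $R_0$ the robust test error. Note that $R_{-1}\le R_0\le R_1$. AT minimizes
$$\mathcal L(f)=\sum_{i=1}^M\max_{x'\in\mathcal B(x_i)}\ell(y_if(x')),\qquad \ell(u)=\log(1+e^{-u}).$$

**Networks.** We pad each input to unit length:
$$\iota(x)=\tfrac13\Big(x/\sqrt d,\ \sqrt{9-\|x\|_2^2}\Big)\in\mathbb R^{d+1}.$$
The network has $L\ge1$ hidden layers of width $n$ and a scalar output:
$$h^1=W^1\iota(x)+b^1,\qquad h^{l+1}=W^{l+1}\phi(h^l)/\sqrt n+b^{l+1}\quad(1\le l\le L).$$
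The initial parameter $\theta_0$ has independent weights $\mathcal N(0,\sigma_W^2)$ and biases $\mathcal N(0,\sigma_b^2)$. The predictor is the centered output $F_\theta=h^{L+1}_\theta-h^{L+1}_{\theta_0}$. The following assumption holds throughout.

**Assumption 1.** The activation $\phi$ is Lipschitz and not affine, and $\sigma_W,\sigma_b>0$.

**Neural tangent kernel.** For $s\in[-1,1]$, put $\Sigma^1(s)=\sigma_W^2s+\sigma_b^2$ and $K^1(s)=s+1$. Let $(u,u')$ be centered Gaussian with variances $\Sigma^l(1)$ and covariance $\Sigma^l(s)$, and define
$$V^l=\mathbb E[\phi(u)\phi(u')],\qquad \Sigma^{l+1}=\sigma_W^2V^l+\sigma_b^2,\qquad K^{l+1}=\sigma_W^2K^l\,\mathbb E[\phi'(u)\phi'(u')]+V^l+1.$$
With $K=K^{L+1}$, the NTK is $\Theta(x,x')=K(\iota(x)\cdot\iota(x'))$. We write $\mathcal H$ for its reproducing kernel Hilbert space on $\mathcal X$, and $\kappa^2=K(1)$. Then $\sup_{\mathcal X}|f|\le\kappa\|f\|_{\mathcal H}$.

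## 4 Minimax Adversarial Training of Wide DNNs

### 4.1 Training Dynamics

Worst-case perturbations need not be unique, so we allow mixtures of them. Let $\Pi(f)$ be the set of signed measures
$$\pi=\sum_{i=1}^Mg_iy_i\pi_i,\qquad g_i=-\ell'(m_f(x_i,y_i))\in(0,1),$$
where $\pi_i$ is a probability measure on the minimizers of $y_if$ over $\mathcal B(x_i)$. Gradient-flow AT of the network is any absolutely continuous curve from $\theta_0$ such that, for almost every $t$,
$$\partial_t\theta_t=\int\nabla_\theta F_{\theta_t}(x)\,d\pi_t(x),\qquad\pi_t\in\Pi(F_{\theta_t}),\tag{1}$$
with $\pi_t$ measurable in $t$. Its infinite-width counterpart is
$$\partial_tf_t=\int\Theta(\cdot,x)\,d\pi_t(x),\qquad\pi_t\in\Pi(f_t),\qquad f_0=0.\tag{2}$$

By the formula for the subdifferential of a maximum (Ioffe & Tikhomirov, 1979), Eq. (2) is the subgradient flow of the continuous convex function $\mathcal L$ on $\mathcal H$. Such a flow exists for all time, is unique, and satisfies $\partial_t\mathcal L(f_t)=-\|\partial_tf_t\|_{\mathcal H}^2$ almost everywhere (Brézis, 1973).

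### 4.2 The Infinite-Width Limit

**Theorem 1 (Limit of minimax AT).** *Suppose also that $\phi'$ is Lipschitz. Fix the training set and a time $T<\infty$. For any solutions of Eq. (1),*
$$\sup_{t\le T}\ \sup_{x\in\mathcal X}|F_{\theta_t}(x)-f_t(x)|\xrightarrow{P}0\qquad\text{as }n\to\infty.$$

See Appendix B for the proof.

**Remark 1.** Once this distance is below $1$, we have $R_{-1}(f_t)\le R_0(F_{\theta_t})\le R_1(f_t)$. We state upper bounds for $R_1$ and lower bounds for $R_{-1}$, so they transfer to sufficiently wide networks on every finite time interval. The results about $f_t$ itself need only Assumption 1 and include ReLU.

## 5 Total Robust Overfitting in Wide DNNs

### 5.1 Data with Sparse Details

A typical input in our model is a template with a small fraction of bright pixels. The bare template is rare and has the opposite label.

**Definition 1 (Sparse-detail distribution).** Choose a template $a\in[\frac14,\frac12]^d$, a density $\varepsilon=e^{-k}$ with $0<k\le p$, and a rarity $\eta\in(0,\frac14]$. Put $r=\rho(2/\varepsilon)^{1/p}$, which lies in $[\rho,4\rho]$. Draw the pixels of $\xi\in\mathbb R^d$ independently:

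- With probability $1-\varepsilon$, pixel $j$ is *background* and follows an arbitrary law on $[a_j,\ a_j+\frac32\rho]$.
- With probability $\varepsilon$, it is *bright* and follows an arbitrary law on $[a_j+\frac52r,\ 1]$.

Condition on there being at least $\varepsilon d/2$ bright pixels. For a uniform label $y$, the input is the *regular* point $x=y\xi$ with probability $1-\eta$, and the *rare* point $x=-ya$ with probability $\eta$.

Points with opposite labels are at distance at least $\frac52\rho$. Labels are therefore deterministic, and the optimal robust test error is zero. Two cases with $p=\infty$ are of particular interest.

- In the **well-separated case**, bright pixels equal $1$. The classes are then at distance at least $\frac12$, however small $\rho$ is.
- In the **two-level case**, background pixels equal $a_j+\frac32\rho$ and bright pixels equal $a_j+\frac52\rho$.

### 5.2 AT Spillover Destroys Robustness

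**Theorem 2 (Total robust overfitting).** *There are constants $c,C>0$ with the following property. Take any sparse-detail distribution and any sample size $M$ with*
$$1/c\le k\le\min\{p,\ c\log d\},\qquad 1/\eta\le M\le d^{\,ck}.$$

1. *(Robustness is gained.) For every $t\in[\frac1{\eta M},1]$,*
$$\mathbb E\,R_1(f_t)\le C\eta\log^2(1/\eta).$$
2. *(Robustness is lost.) With probability at least $1-\frac1d-4e^{-\eta M/2}$, the following holds for all $t\ge M^{16}e^{Ck^2}$. Every training point has robust margin at least $\frac12\log t$, and*
$$R_{-1}(f_t)\ge1-\eta-\sqrt\varepsilon.$$
3. *(Clean accuracy survives.) In the two-level case, on the same event and at the same times, $yf_t(x)\ge\frac12\log t$ on the entire support.*

The proof is in Appendix C.

For example, take $p=\infty$, $\varepsilon=d^{-c}$ and $\eta=M^{-1/2}$. For any $M$ between $d$ and $\exp(c^2\log^2d)$, with probability $1-o(1)$ as $d\to\infty$, the robust test error is $o(1)$ at time $1$ and $1-o(1)$ at all late times.

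The loss of robustness comes from the following property of $\mathcal H$.

**Proposition 1 (Spillover).** *There is $c_1>0$ such that the following holds whenever $1/c_1\le k\le\frac1{20}\log d$. Suppose $f\in\mathcal H$ and $\gamma>0$ satisfy*
$$f\le-\gamma\ \text{ on }a+[-\rho,\rho]^d,\qquad\|f\|_{\mathcal H}\le\gamma\,d^{\,c_1k}.$$
*Then, with probability at least $1-\sqrt\varepsilon$ over $\xi$, some $x'$ with $\|x'-\xi\|_\infty\le\rho$ has $f(x')\le-\gamma/2$.*

Early in training, the rare points contribute little to the loss, and the network learns a rule that is robust on regular points. Later it must fit the rare points too. It can do so within the norm bound of Proposition 1 by memorizing the bright pixels of every regular training point. AT keeps its ratio of norm to margin within a constant factor of the best possible, so Proposition 1 applies at all late times.

**Remark 2.** Proposition 1 does not refer to a training algorithm. It applies to every predictor in $\mathcal H$ that fits the rare ball with the stated margin. One training copy of each rare point is enough to cause the collapse.

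**Remark 3.** Standard training does not overfit in the two-level case. Let $\bar x=\langle\mathbf 1,x\rangle$. The cubic $C\bar x\big(\bar x^2-(\bar a+\frac34\rho)^2\big)$ has clean margin at least $1$ and, by Lemma A.2, bounded norm. Lemma A.5 with attack radius zero then gives expected clean error $O(\log M/M)$ at all late times.

### 5.3 The Sample Size That Ends Robust Overfitting

We call a distribution ***$(A,J)$-nearly linear*** if it satisfies two conditions:

- Support points with opposite labels are at $\|\cdot\|_p$-distance at least $\frac52\rho$.
- Some function $b+\langle w,x\rangle$ with $|b|+\|w\|_2\le A$ has robust margin at least $1$ at all but $J$ points of the support.

Sparse-detail distributions are $(5,2)$-nearly linear, as witnessed by $5\langle\mathbf 1,x\rangle$.

**Theorem 3 (Matching converse).** *Let the distribution be $(A,J)$-nearly linear, and let $C$ depend also on $A$ and $J$. Put $B=C$ if $p=2$ or $J=0$, and $B=d^{\,C\min\{p,\log d\}}$ otherwise. Then for every $t\ge(20MB)^8$,*
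$$\mathbb E\,R_1(f_t)\le\frac{CB^2\log(2MB)}{M}.$$

Appendix D contains the proof.

**Corollary 1.** *Let $p$ and $d$ exceed a sufficiently large constant. Let $M^*$ be the least integer such that $\limsup_{t\to\infty}\mathbb E R_0(f_t)\le0.1$ for all $M\ge M^*$ and all $(5,2)$-nearly linear distributions. Then*
$$d^{\,c\min\{p,\log d\}}\le M^*\le d^{\,C\min\{p,\log d\}}.$$
*For $p=2$, the same quantity is bounded independently of $d$.*

*Proof.* Theorem 3 gives the upper bounds. For the lower bound, apply Theorem 2 with $k=\min\{p,c\log d\}$, $M=\lfloor d^{ck}\rfloor$ and $\eta=M^{-1/2}$. ∎

## 6 Conclusions

Minimax AT of a wide DNN can acquire almost perfect robustness and then lose almost all of it, on noise-free data and without any warning from the training loss. Two rare examples suffice. On nearly linear data, the sample size that rules this out is dimension-free for $\ell_2$ attacks and $\exp(\Theta(\log^2d))$ for $\ell_\infty$ attacks.

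These results concern fully connected networks in the kernel regime, trained with an exact adversary. The lower bound uses a constructed family of distributions. We do not show that spillover is the dominant cause of robust overfitting on image benchmarks or in networks that learn features.

## A Technical Lemmas

### A.1 Polynomials in the NTK Space

**Lemma A.1.** *We have $K(s)=\sum_{q\ge0}K_qs^q$, where $\sum_qK_q=\kappa^2$ and $K_q\ge e^{-C(q^2+1)}$.*

*Proof.* By Mehler's formula, the expectations in the kernel recursion are power series in $\Sigma^l(s)/\Sigma^l(1)$ with nonnegative summable coefficients. Hence every function in the recursion is such a series in $s$. Also $K_0\ge1$.

Write $[s^q]$ for the coefficient of $s^q$. Since $\phi$ is not constant, $V^l$ contains a positive multiple of $(\Sigma^l)^j$ for some $j\ge1$. Since $\Sigma^l(0)\ge\sigma_b^2$, this gives $[s^q]V^l\ge c\,[s^q]\Sigma^l$. Iterating over the layers, for $q\ge1$,
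$$K_q\ge c\,[s^q]V^1=c\,\frac{\sigma_W^{2q}}{q!}\,\mathbb E\big[\psi^{(q)}(\sigma_bZ)^2\big],\qquad\psi(u):=\mathbb E\,\phi(u+\sigma_WZ),$$
where $Z\sim\mathcal N(0,1)$. The equality is Mehler's formula conditioned on the bias.

Gaussian convolution is injective on Lipschitz functions and fixes affine ones, so $\psi$ is not affine. This settles $q=1,2$. Choose $u_0$ with $\psi''(u_0)\ne0$, and let $\lambda=\sup|\psi'|<\infty$.

For $q\ge3$, let $I$ be the interval with center $u_0$ and radius $\tau=2\lambda q/|\psi''(u_0)|$. Let $P$ be the Taylor polynomial of $\psi'$ at $u_0$ of degree $q-2$. Then
$$E:=\sup_I|\psi'-P|\le\frac{\tau^{q-2}}{(q-2)!}\int_I|\psi^{(q)}|\le e^\tau\int_I|\psi^{(q)}|.$$
Bernstein's inequality gives $|\psi''(u_0)|=|P'(u_0)|\le q(\lambda+E)/\tau$, so $E\ge\lambda$. Thus $\int_I|\psi^{(q)}|\ge e^{-Cq}$. The density of $\sigma_bZ$ is at least $e^{-Cq^2}$ on $I$, and Cauchy–Schwarz finishes the proof. ∎

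We say that $P$ has *degree at most $D$ and weight at most $\Omega$* if it is a finite sum of terms $\lambda\prod_{l=1}^q(u_l\cdot\iota(x))$ with $q\le D$, $|u_l|=1$ and $\sum|\lambda|\le\Omega$. Weight bounds add under sums and multiply under products. The function $\langle w,x\rangle$ has weight at most $3\|w\|_2$.

**Lemma A.2.** *Such a function satisfies $\|P\|_{\mathcal H}\le e^{C(D^2+1)}\Omega$.*

*Proof.* The map $x\mapsto(\sqrt{K_q}\,\iota(x)^{\otimes q})_{q\ge0}$ is a feature map for $\Theta$. Each product of $q$ factors therefore has norm at most $K_q^{-1/2}$. Apply Lemma A.1. ∎

### A.2 Estimates for the AT Flow

This subsection holds for every attack radius, including zero. For continuous $f,h$ and $\pi\in\Pi(f)$, convexity of $\ell$ gives
$$\ell(m_h(x_i,y_i))\ge\int\ell(y_ih)\,d\pi_i\ge\ell(m_f(x_i,y_i))-g_iy_i\int(h-f)\,d\pi_i.$$
Sum over $i$, and then add the same inequality with $f$ and $h$ exchanged. For $\pi'\in\Pi(h)$, we obtain
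$$\int(f-h)\,d\pi\le\mathcal L(h)-\mathcal L(f),\qquad\int(f-h)\,d(\pi-\pi')\le0.\tag{3}$$
Put $\mathcal I(t)=\int_0^t\mathcal L(f_s)\,ds$. Since the loss is nonincreasing, $\mathcal L(f_t)\le\mathcal I(t)/t$. Integrating the first inequality of Eq. (3) along the flow gives, for all $h\in\mathcal H$,
$$\tfrac12\|f_t-h\|_{\mathcal H}^2+\mathcal I(t)\le\tfrac12\|h\|_{\mathcal H}^2+t\mathcal L(h).\tag{4}$$
We also use $-\ell'(u)\le\ell(u)\le e^{-u}$ for all $u$, and $-\ell'(u)\ge e^{-u}/2$ for $u\ge0$.

**Lemma A.3.** *Suppose $h$ has robust margin at least $1$ at all $M$ training points and $\|h\|_{\mathcal H}\le B$, where $B\ge1$. For all $t\ge T:=(10MB)^8$,*
$$\min_im_{f_t}(x_i,y_i)\ge\tfrac12\log t,\qquad\|f_t\|_{\mathcal H}\le5B\log t,\qquad\mathcal I(t)\le5B^2\log T\log t.$$

*Proof.* Apply Eq. (4) to $\log(Mt)\,h$. Its loss is at most $1/t$ and its norm is at most $2B\log t$, so the right side is at most $3B^2\log^2t$. This gives the norm bound, and also
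$$\mathcal L(f_t)\le3B^2t^{-1}\log^2t\le\tfrac12t^{-1/2}.$$
All margins are thus positive, and $\ell(u)\ge e^{-u}/2$ gives the margin bound.

For $t\ge T$, we have $\langle\partial_tf_t,h\rangle_{\mathcal H}\ge\sum_ig_i\ge\mathcal L(f_t)/2$. Hence $\partial_t\mathcal L\le-\mathcal L^2/(4B^2)$, so $\mathcal L(f_t)\le4B^2/(t-T)$. Splitting the integral at $2T$ gives
$$\mathcal I(t)\le3B^2\log^2(2T)+4B^2\log t\le5B^2\log T\log t.\qquad∎$$

**Lemma A.4.** *Let $f_t$ be trained on $M$ samples. Let $f_t^+$ be trained on $M+1$ samples, with integrated loss $\mathcal I^+(t)$. For every $u>1$,*
$$(M+1)\,\mathbb ER_1(f_t)\le\mathbb E\,\#\{i:m_{f_t^+}(x_i,y_i)\le u\}+\frac{\kappa^2\,\mathbb E\,\mathcal I^+(t)}{u-1}.$$

*Proof.* Let $f_t^{(i)}$ be the flow with sample $i$ removed from the $M+1$ samples, and put $\Delta_i=\|f_t^+-f_t^{(i)}\|_{\mathcal H}$. Apply the second inequality of Eq. (3) to the $M$ shared terms. This leaves $\partial_t\frac12\Delta_i^2\le\kappa g_i\Delta_i$, with $g_i$ evaluated along $f^+$. Consequently,
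$$\sup_{\mathcal X}|f_t^+-f_t^{(i)}|\le A_i:=\kappa^2\int_0^tg_i\,ds,\qquad\sum_iA_i\le\kappa^2\mathcal I^+(t).$$
If $m_{f_t^{(i)}}(x_i,y_i)\le1$, then $m_{f_t^+}(x_i,y_i)\le u$ or $A_i\ge u-1$. For each $i$, the event $m_{f_t^{(i)}}(x_i,y_i)\le1$ has probability $\mathbb ER_1(f_t)$. Sum over $i$. ∎

**Lemma A.5.** *Suppose $h$ has robust margin at least $1$ on the whole support and $\|h\|_{\mathcal H}\le B$, where $B\ge1$. Then $\mathbb ER_1(f_t)\le CB^2\log(2MB)/M$ for all $t\ge(20MB)^8$.*

*Proof.* Take $u=\frac13\log t$ in Lemma A.4, and apply Lemma A.3 with $M+1$ samples. The first term vanishes, and the second is at most $CB^2\log(2MB)$. ∎

## B Proof of Theorem 1

Let $\hat\Theta_\theta(x,x')=\nabla_\theta F_\theta(x)\cdot\nabla_\theta F_\theta(x')$.

**Lemma B.1.** *For every fixed $R$, $\ \sup_{|\theta-\theta_0|\le R}\ \sup_{\mathcal X\times\mathcal X}|\hat\Theta_\theta-\Theta|\xrightarrow{P}0$.*

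*Proof.* Define the backward vectors by
$$v^L=(W^{L+1})^\top,\qquad z^l=\phi'(h^l)\odot v^l,\qquad v^{l-1}=(W^l)^\top z^l/\sqrt n.$$
The kernel $\hat\Theta_\theta(x,x')$ is a fixed polynomial in $\iota(x)\cdot\iota(x')$, $\langle z^l(x),z^l(x')\rangle$ and $\langle\phi(h^l(x)),\phi(h^l(x'))\rangle$.

We use two consequences of the master theorem of Yang (2020), valid at initialization for finitely many fixed inputs. First, $\hat\Theta_{\theta_0}\to\Theta$ at those inputs. Second, the empirical moments of the coordinates of each $v^l$ converge to those of a centered Gaussian.

With probability tending to one, all initial weight matrices and bias vectors have operator norm at most $C\sqrt n$. This bounds every $\|h^l\|_2$, $\|z^l\|_2$ and $\|v^l\|_2$ by $C$. The Gaussian limit then gives $\|v^l\|_4\le C$ at the fixed inputs, with probability tending to one and with $C$ independent of those inputs.

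Take these inputs to be an $s$-net of $\mathcal X$ in the metric $|\iota(x)-\iota(x')|$. Move an input by at most $s$ from a net point, and move the parameter by at most $R$. Write $\Delta$ for the resulting changes, and suppose $\omega:=s+R/\sqrt n\le1$. Forward induction gives $\|\Delta h^l\|_2\le C\omega$. Because $\phi'$ is bounded and Lipschitz, $\|\Delta\phi'(h^l)\|_4\le C\sqrt\omega$. Hölder's inequality now gives
$$\|\Delta z^l\|_2\le C\|\Delta v^l\|_2+C\sqrt\omega,\qquad\|\Delta v^{l-1}\|_2\le C\|\Delta z^l\|_2+C\omega.$$
Backward induction from $\|\Delta v^L\|_2\le\omega$ shows that the kernel changes by at most $C\sqrt\omega$. Since $\Theta$ is uniformly continuous, we conclude by letting $n\to\infty$ and then $s\to0$. ∎

*Proof of Theorem 1.* Take $R=1+MT\sqrt{\kappa^2+1}$, and suppose the supremum in Lemma B.1 is at most $\delta\le1$. Inside the parameter ball, $|\partial_t\theta_t|\le M\sqrt{\kappa^2+1}$. The trajectory therefore stays in the ball up to time $T$.

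Let $\pi_t$ and $\pi_t'$ be the measures in Eqs. (1) and (2), respectively. Each has total variation at most $M$. Define
$$u_t=\int_0^t\!\!\int\Theta(\cdot,x)\,d\pi_s(x)\,ds\in\mathcal H.$$
The function $F_{\theta_t}$ is given by the same formula with $\hat\Theta_{\theta_s}$ in place of $\Theta$. Thus $\sup|F_{\theta_t}-u_t|\le M\delta t$. By Eq. (3),
$$\partial_t\tfrac12\|u_t-f_t\|_{\mathcal H}^2=\int(u_t-f_t)\,d(\pi_t-\pi_t')\le\int(u_t-F_{\theta_t})\,d(\pi_t-\pi_t')\le2M^2\delta t.$$
Hence $\sup|F_{\theta_t}-f_t|\le MT(\delta+\kappa\sqrt{2\delta})$ for all $t\le T$. Lemma B.1 allows any $\delta>0$ with probability tending to one. ∎

## C Proof of Theorem 2

### C.1 Proof Skeleton

Appendix C.2 builds a function of moderate norm that robustly fits the sample. Lemma A.3 then bounds the ratio of norm to margin for $f_t$ at all late times. Appendix C.3 proves Proposition 1, which converts this bound into a lower bound on the robust test error. Appendix C.4 combines the two and treats the early phase.

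Throughout, $k$ exceeds a large constant and $k\le\frac1{20}\log d$. In particular, $d$ is large and $\varepsilon\ge d^{-1/20}$. By Chebyshev's inequality, the conditioning event in Definition 1 has probability at least $\frac12$.

### C.2 Robust Memorization

**Lemma C.1.** *Let $M\le d^{k/20}$. With probability at least $1-1/d$, some $h\in\mathcal H$ with $\|h\|_{\mathcal H}\le Me^{Ck^2}$ has robust margin at least $1$ at every training point.*

*Proof.* Let $i$ range over the regular samples. Put $\xi_i=y_ix_i$, let $S_i$ be its set of bright pixels, and let $\varepsilon_i=|S_i|/d\ge\varepsilon/2$. Define
$$s_0(x)=\frac{\langle\mathbf 1,x-a\rangle}{r},\qquad s_i(x)=\frac{\langle\mathbf 1_{S_i},x-a\rangle}{\varepsilon_ir},\qquad w_i=\frac{\mathbf 1_{S_i}}{\varepsilon_i}-\mathbf 1.$$
Then $s_i-s_0=\langle w_i,x-a\rangle/r$. By Hölder's inequality, a perturbation of norm at most $\rho$ changes $s_i$ by at most $\rho\varepsilon_i^{-1/p}/r\le1$. It also changes $s_0$ by at most $1$. With $\mathcal U=[-1,1]^d+\mathcal B(0)$, we get
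$$|s_0|,|s_i|\le1\text{ on }\mathcal B(a),\qquad s_i\ge\tfrac32\text{ on }\mathcal B(\xi_i),\qquad|s_0|,|s_i|\le3/\rho\text{ on }\mathcal U.\tag{5}$$

**Step 1: Few samples are active at any input.** By Hoeffding's inequality and a union bound, except with probability $CM^2e^{-2d^{1/5}}\le1/d$, all $i\ne l$ satisfy
$$|\varepsilon_i-\varepsilon|\le d^{-2/5},\qquad\big||S_i\cap S_l|/d-\varepsilon^2\big|\le d^{-2/5}.$$
On this event,
$$|\langle w_i,w_l\rangle|=\Big|\frac{|S_i\cap S_l|}{d\,\varepsilon_i\varepsilon_l}-1\Big|\le\frac{Cd^{-2/5}}{\varepsilon^2}\le d^{-1/4},\qquad\|w_i\|_2^2\le2/\varepsilon.$$
The Gram matrix of any set of at most $N=\lfloor d^{1/4}\rfloor$ of these vectors therefore has norm at most $3/\varepsilon$.

Fix $x\in\mathcal U$, so that $\|x-a\|_2\le2$. The $N$ largest values of $(s_i-s_0)^2$ sum to at most $12/(\varepsilon\rho^2)$. Every remaining value is at most $12/(\varepsilon\rho^2N)\le d^{-1/6}$. Take $\alpha=2\lceil k\rceil$, so that $Md^{-\alpha/12}\le1$. Using $|s_i-s_0|\le6/\rho$ for the largest values, we obtain
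$$1+\sum_i(s_i-s_0)^\alpha\le\Lambda:=2+(6/\rho)^\alpha/\varepsilon\le e^{Ck}\quad\text{on }\mathcal U.\tag{6}$$

**Step 2: Separating the samples from the template.** Choose an even $\beta\le Ck$ with $4^{-\alpha}(5/4)^\beta\ge\Lambda+4$, and set
$$Q=s_0^\beta+\sum_i(s_i-s_0)^\alpha s_i^\beta.$$
Every summand is nonnegative. By Eqs. (5) and (6), $Q\le\Lambda$ on $\mathcal B(a)$ and $Q\le e^{Ck}$ on $\mathcal U$. On $\mathcal B(\xi_i)$ we have $s_i\ge\frac32$, and either $s_0\ge\frac54$ or $s_i-s_0\ge\frac14$. In both cases $Q\ge\Lambda+4$.

**Step 3: Combining the two classes.** On $\mathcal B(a)$ and on every $\mathcal B(\xi_i)$, we have $\langle\mathbf 1,x\rangle\in[\frac15,\frac{21}{20}]$. Put
$$G(x)=\Big(\tfrac56\big(1+\langle\mathbf 1,x\rangle\big)\Big)^\nu\big(Q(x)-\Lambda-2\big),\qquad h(x)=G(x)-G(-x).$$
The first factor of $G$ is at least $1$ on these balls. On their reflections through the origin, its absolute value is at most $(2/3)^\nu$. Choose an integer $\nu\le Ck$ so that $|G|\le1$ on the reflections. Then $h\ge1$ on each $\mathcal B(\xi_i)$ and $h\le-1$ on $\mathcal B(a)$. Since $h$ is odd, it has robust margin at least $1$ at every training point.

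Each affine factor above has weight at most $C/\sqrt\varepsilon\le e^{Ck}$. Thus $h$ has degree at most $Ck$ and weight at most $Me^{Ck^2}$. Lemma A.2 gives the norm bound. ∎

### C.3 Proof of Proposition 1

It suffices to bound the failure probability by $\sqrt\varepsilon/2$ under the unconditioned product law of $\xi$. Let $D=2\lfloor c_2k\rfloor$. The constants $C$ below do not depend on $c_1$ or $c_2$. We first choose $c_2\le\frac12$ so small that every expression $C^D\varepsilon$ below is at most $\sqrt\varepsilon/2$ for large $k$. We then choose $c_1$ small in terms of $c_2$.

**Step 1: A random attack and its twin.** Let $U_j$ be the uniform law on $I_j=[a_j+\frac\rho2,\ a_j+\rho]$. Form $X$ from $\xi$ by keeping the bright pixels and replacing each background pixel by an independent draw from $U_j$. Then $\|X-\xi\|_\infty\le\rho$. The law of $X$ is $\mu=\bigotimes_j\mu_j$, where $\mu_j=(1-\varepsilon)U_j+\varepsilon\zeta_j$ and $\zeta_j$ is the law of a bright pixel.

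Let $L_{j,q}$ be the Legendre polynomials orthonormal for $U_j$. They satisfy $|L_{j,q}|\le\sqrt{2q+1}$ on $I_j$. Chebyshev's bound on polynomial growth then gives $|L_{j,q}|\le C^q$ on $[-1,1]$. Define $\mu_j'$ on $I_j$ by
$$\frac{d\mu_j'}{dU_j}=1+\varepsilon\sum_{q=1}^{2D}\Big(\int L_{j,q}\,d\zeta_j\Big)L_{j,q}.$$
This density integrates to $1$ and differs from $1$ by at most $C^D\varepsilon\le\frac12$. So $\mu_j'$ is a probability measure, and by construction it has the same moments as $\mu_j$ up to degree $2D$. The twin law $\mu'=\bigotimes_j\mu_j'$ is supported in $a+[-\rho,\rho]^d$. For every polynomial $P$ in $x$ of total degree at most $D$,
$$\int P\,d\mu=\int P\,d\mu',\qquad\int P^2\,d\mu=\int P^2\,d\mu'.\tag{7}$$

Suppose a univariate polynomial $e$ of degree $q\le D$ has norm $1$ in $L^2(\mu_j')$, or equivalently in $L^2(\mu_j)$. Its norm in $L^2(U_j)$ is at most $\sqrt2$. Expanding it in Legendre polynomials gives
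$$\sup_{I_j}|e|\le\sqrt2\,(q+1),\qquad\sup_{[-1,1]}|e|\le C^D.\tag{8}$$

**Step 2: The function $f$ is nearly a polynomial.** Write $\Theta(x,x')=\Phi(z)$, where $z=(\|x\|_2^2,\|x'\|_2^2,\langle x,x'\rangle)$ and
$$\Phi(z)=K\Big(\tfrac19\big(z_3+\sqrt{9-z_1}\sqrt{9-z_2}\big)\Big).$$
Draw $x$ and $x'$ independently, each from either $\mu$ or $\mu'$. In all four cases, $z$ has the same mean $z^0$. At $z^0$, the argument of $K$ equals
$$1-\frac1{9d}\sum_j\operatorname{Var}(X_j)\in\big[0,\ 1-\rho^2/900\big].$$
By Lemma A.1, $K$ is holomorphic and bounded by $\kappa^2$ in the unit disc. So $\Phi$ is holomorphic and bounded by $\kappa^2$ on a polydisc of some constant radius $c_3$ around $z^0$.

Let $\tilde\Theta$ be the Taylor polynomial of $\Phi$ at $z^0$ of order $D/2$. It has degree at most $D$ in $x$. Put $\Delta=\|z-z^0\|_\infty$. Cauchy's estimate along the line from $z^0$ to $z$ bounds the term of order $q$ by $\kappa^2(\Delta/c_3)^q$. Therefore
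$$|\Theta-\tilde\Theta|\le(C\Delta)^{D/2+1}.$$
For $\Delta\le c_3/2$, this follows by summing the tail. For larger $\Delta$, it follows by bounding $\Theta$ and $\tilde\Theta$ separately.

In each of the four cases, every coordinate of $z$ is an average of $d$ independent variables in $[-1,1]$. Hoeffding's inequality gives $(\mathbb E\Delta^q)^{1/q}\le C\sqrt{q/d}$. With $\bar\mu=(\mu+\mu')/2$, and since $D\le\log d$,
$$\|\Theta-\tilde\Theta\|_{L^2(\bar\mu\otimes\bar\mu)}\le(CD/d)^{D/4}\le d^{-D/6}.$$

Let $P$ be the projection of $f$ in $L^2(\bar\mu)$ onto polynomials of degree at most $D$, and let $g=f-P$. Then $g$ is orthogonal to $\tilde\Theta(\cdot,x')$ for every $x'$. The reproducing property gives
$$\|g\|_{L^2(\bar\mu)}^2=\int fg\,d\bar\mu\le\|f\|_{\mathcal H}\Big(\iint g(x)(\Theta-\tilde\Theta)(x,x')g(x')\,d\bar\mu\,d\bar\mu\Big)^{1/2}\le\|f\|_{\mathcal H}\,d^{-D/12}\|g\|_{L^2(\bar\mu)}.$$
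For small $c_1$ and $k\ge1/c_1$, it follows that
$$\max\big\{\|g\|_{L^2(\mu)},\|g\|_{L^2(\mu')}\big\}\le\sqrt2\,\gamma\,d^{\,c_1k-D/12}\le\gamma/d.\tag{9}$$

**Step 3: The $L^1$ and $L^2$ norms of $P$ are comparable.** Let $e_{j,0}=1,e_{j,1},\dots,e_{j,D}$ be the orthonormal polynomials of $\mu_j'$. Define an operator on their span by $T_je_{j,q}=8^{-q}e_{j,q}$.

Consider $e=b_0+\sum_{q\ge1}b_qe_{j,q}$, and let $b=(\sum_{q\ge1}b_q^2)^{1/2}$. By Eq. (8) and Cauchy–Schwarz, $T_je-b_0$ is bounded by $b/2$ on $I_j$. It also has mean zero, so
$$\int(T_je)^4\,d\mu_j'\le b_0^4+\tfrac32b_0^2b^2+\tfrac12|b_0|b^3+\tfrac1{16}b^4\le(b_0^2+b^2)^2.$$
Thus $T_j$ is a contraction from $L^2$ to $L^4$. Applying this one coordinate at a time with Minkowski's integral inequality shows that $\bigotimes_jT_j$ is also such a contraction.

The expansion of $P$ involves only products $\prod_je_{j,q_j}$ with $\sum_jq_j\le D$. Hence $\|P\|_{L^4(\mu')}\le8^D\|P\|_{L^2(\mu')}$. Hölder's inequality then gives
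$$\|P\|_{L^2(\mu')}\le64^D\|P\|_{L^1(\mu')}.\tag{10}$$

**Step 4: Averaging over the attack removes most of the variance.** Let $e$ have degree at most $D$, mean zero and variance one under $\mu_j$. The variable $\mathbb E[e(X_j)\mid\xi_j]$ is constant on the event that pixel $j$ is background. By Eq. (8), its variance is at most $\lambda:=C^D\varepsilon\le1$.

Decompose $P=\sum_{S\subseteq[d]}P_S$, where $P_S$ collects the basis products with $q_j\ge1$ exactly for $j\in S$. The pairs $(\xi_j,X_j)$ are independent. So the variables $\mathbb E[P_S(X)\mid\xi]$ are mutually orthogonal, with second moments at most $\lambda^{|S|}\|P_S\|_{L^2(\mu)}^2$. Consequently,
$$\operatorname{Var}\big(\mathbb E[P(X)\mid\xi]\big)\le\lambda\|P\|_{L^2(\mu)}^2.\tag{11}$$

**Step 5: Conclusion.** Since $f\le-\gamma$ on the support of $\mu'$,
$$\Gamma:=-\int f\,d\mu'=\int|f|\,d\mu'\ge\gamma.$$
Let $Y=\mathbb E[f(X)\mid\xi]$. Eqs. (7) and (9) give $\mathbb EY\le-\Gamma+2\gamma/d\le-\frac34\Gamma$ and $\|P\|_{L^1(\mu')}\le2\Gamma$. Combining Eqs. (7) and (9)–(11),
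$$\sqrt{\operatorname{Var}Y}\le2\sqrt\lambda\,64^D\,\Gamma+\Gamma/d.$$
Since $1/d\le\varepsilon$, Chebyshev's inequality gives $\mathbb P(Y>-\Gamma/2)\le C^D\varepsilon\le\sqrt\varepsilon/2$. Finally, $Y$ is an average of $f$ over points within $\ell_\infty$-distance $\rho$ of $\xi$. Whenever $Y\le-\Gamma/2$, one of these points has $f\le-\gamma/2$. ∎

### C.4 Completing the Proof of Theorem 2

**Part 1.** Put $s=\log(1/\eta)\ge1$ and $h(x)=5s\langle\mathbf 1,x\rangle$. Then $\|h\|_{\mathcal H}\le Cs$. The robust margin of $h$ is at least $s$ at regular points and at least $-3s$ at rare points. Its expected loss on $M+1$ samples is therefore at most $(M+1)\eta(2+3s)$.

Apply Lemma A.4 with $u=2$. The number of margins at most $2$ is bounded by $\mathcal I^+(t)/(t\,\ell(2))$. For $\frac1{\eta M}\le t\le1$, Eq. (4) now gives
$$\mathbb ER_1(f_t)\le\frac{C\,\mathbb E\,\mathcal I^+(t)}{(M+1)t}\le C\Big(\frac{s^2}{Mt}+\eta s\Big)\le C\eta s^2.$$

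**Part 2.** With probability at least $1-4e^{-\eta M/2}$, the sample contains both rare points and a regular point of each label. Intersect this event with that of Lemma C.1, and put $B=Me^{Ck^2}$.

Let $t\ge(10MB)^8$ and $\gamma=\frac12\log t$. By Lemma A.3, every training margin is at least $\gamma$, and $\|f_t\|_{\mathcal H}\le10B\gamma$. Since $M\le d^{ck}$ and $k\le c\log d$, we have
$$10B\le10\,d^{\,(1+C)ck}\le d^{\,c_1k}$$
once $c$ is small enough.

The point $(a,-1)$ is in the sample, so $f_t\le-\gamma$ on $\mathcal B(a)\supseteq a+[-\rho,\rho]^d$. By Proposition 1, a regular test point with label $+1$ has robust margin at most $-\gamma/2\le-1$ with probability at least $1-\sqrt\varepsilon$.

For label $-1$, apply the same argument to $x\mapsto-f_t(-x)$. This function has the same norm because $\Theta(-x,-x')=\Theta(x,x')$. Hence $R_{-1}(f_t)\ge(1-\eta)(1-\sqrt\varepsilon)\ge1-\eta-\sqrt\varepsilon$.

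**Part 3.** In the two-level case, any two regular points with the same label are within $\ell_\infty$-distance $\rho$. Both rare points are in the sample. Every point of the support thus lies in the ball of a training point with the same label, and on that ball $yf_t\ge\frac12\log t$. ∎

## D Proof of Theorem 3

By Lemma A.5, it suffices to construct a function of norm at most $B$ with robust margin at least $1$ on the whole support.

Let $q=\min\{p,\ 2\lceil3\log d\rceil\}$, which is an even integer. If $q<p$, then $d^{1/q}\le e^{1/6}<1.2$. In all cases,
$$\|v\|_q\le\|v\|_p\le1.2\,\|v\|_q.$$

We start from the given affine function and repair the $J$ exceptions one at a time. Suppose $h$ has robust margin at least $1$ at all non-exceptional points and at the exceptions already repaired. Suppose also that $|h|\le H$ on $\mathcal U=[-1,1]^d+\mathcal B(0)$, with $H\ge1$. Let $(z,y_z)$ be the next exception. Take the least integer $s$ with $1.1^{qs}\ge3H$, and put
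$$Q(x)=\Big(\frac{\|x-z\|_q}{1.1\rho}\Big)^{qs},\qquad h'=Qh+2y_z.$$
The function $Q$ is a nonnegative polynomial. We check the margin of $h'$ in three cases.

- On $\mathcal B(z)$, we have $Q\le1/H$, so $y_zh'\ge1$.
- On an already fitted ball with label $y_z$, both terms have the correct sign, so $y_zh'\ge2$.
- On an already fitted ball with label $-y_z$, we have $\|x-z\|_p\ge1.5\rho$ and hence $\|x-z\|_q\ge1.25\rho$. Thus $Q\ge1.1^{qs}\ge3$, and $-y_zh'\ge1$.

The repair raises the degree by $qs\le q+C\log(3H)$. Since $Q\le(3/\rho)^{qs}$ on $\mathcal U$, the new bound $H'$ satisfies $\log H'\le C(q+\log H)$. After $J$ repairs, the total degree is at most $Cq$.

Each function $x_j-z_j$ has weight at most $4\sqrt d$, so $\|x-z\|_q^q$ has weight at most $(4\sqrt d)^q$. The final function therefore has weight at most $d^{Cq}$. Since $q\le C\log d$, Lemma A.2 bounds its norm by $d^{\,C\min\{p,\log d\}}$.

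If $p=2$, we instead use the identity $\|x\|_2^2=9-9\,\iota_{d+1}(x)^2$. It shows that $\|x-z\|_2^2$ has degree $2$ and weight at most $25$. The final degree, weight and norm are then bounded independently of $d$. If $J=0$, no repair is needed and the same holds for every $p$. ∎
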